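# Polytope Volume in Subcubic Time via Proximal Steps of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating the volume of a polytope in $\mathbb R^d$ given by $m$ inequalities. Markov chain algorithms for this problem use about $d$ samples. Reading the constraint matrix once per sample already takes cubic time, and the known bounds are larger still. We give a randomized algorithm that reaches relative error $\varepsilon$ in $\tilde O(m^{(3+\omega)/2}\varepsilon^{-2})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. For $m=O(d)$ and constant $\varepsilon$, this is $O(d^{2.69})$, so the volume of a general polytope can be estimated faster than Gaussian elimination computes the volume of a simplex. The algorithm draws one uniform point and recovers the volume from proximal steps of all sizes, taken from that point in parallel. Its speed comes from adapting the step to each constraint separately.

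## 1 INTRODUCTION

The volume of a convex body is the basic example of a normalizing constant. Its estimation has driven the non-asymptotic theory of Markov chain Monte Carlo since Dyer et al. (1991). For a polytope with $m$ facets in $\mathbb R^d$, Gatmiry et al. (2024) use $\tilde O(m^{1/3}d^{4/3}\varepsilon^{-2})$ steps of Riemannian Hamiltonian Monte Carlo. At $md^{\omega-1}$ operations per step, this is $d^{\omega+5/3}\varepsilon^{-2}$ when $m=O(d)$. Faster mixing alone cannot bring the cost below $d^3$, because annealing uses about $d$ samples and one dense matrix–vector product costs $d^2$. See Appendix A.1 for more related work.

The proximal sampler (Lee et al., 2021; Chen et al., 2022) alternates between adding Gaussian noise of variance $\eta$ and sampling from the resulting posterior. Yuan et al. (2025) proposed choosing the step size $\eta$ from a small Monte Carlo probe of the local geometry. They asked for non-asymptotic guarantees, and for the geometric quantities that should govern the choice. On a polytope, adapting a single step size does not help. A typical point of a cube is within $O(1/d)$ of some facet, so the most restrictive constraint forces a tiny step almost everywhere. Most other constraints would allow a long one.

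We therefore adapt to each constraint separately. A logarithmic number of samples sets the scale of each constraint. During a step, only nearby constraints are followed in fine time, and all others are updated once, by a matrix product shared among many chains. To make many chains available at once, we replace sequential annealing by an identity involving proximal steps of every size. Our contributions are as follows.

- We prove that the volume can be estimated in $\tilde O(m^{(3+\omega)/2}\varepsilon^{-2})$ operations, with no roundness assumption (Theorem 4.1). The exponent is below $2.686$ by Alman et al. (2025). It is $2.625+o(1)$ under the bound $\omega\le 9/4$ announced by OpenAI (2026). Our bound improves on that of Gatmiry et al. whenever $m\le d^{2-\Omega(1)}$.
- We show that the volume can be recovered from a single uniform point by independent chains of polylogarithmic length, all started at that point (Algorithm 2).
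- We show that $m$ such chains with step sizes at most one can be advanced at an amortized cost of $\tilde O(m^{(1+\omega)/2})$ each (Lemma 5.1). For $m=O(d)$, this is less than the size of the input.

Section 3 describes the algorithm. Section 4 states the main theorem and proves accuracy. Section 5 bounds the running cost.

## 2 PRELIMINARIES

Let $K=\{x\in\mathbb R^d:Ax<\mathbf 1\}$ be bounded, where $A$ has nonzero rows $a_1^\top,\dots,a_m^\top$. Thus $m>d$. Write $s_i(x)=1-a_i^\top x$ for the slacks and $\pi_K$ for the uniform distribution.

**Assumption 2.1.** For every $x\in K$, $\sum_i s_i(x)\le 2m$.

This only fixes the origin. It holds for every polytope once the origin is moved to an approximate analytic center. Standard interior point methods find one within our time bound, up to a logarithm of the initial conditioning (Appendix A.5).

We count operations on real numbers. Arithmetic, comparisons, elementary functions, and uniform or Gaussian draws have unit cost. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inversion and Cholesky factorization then have the same cost. For $B\le m$, an $m\times m$ by $m\times B$ product costs $O(m^2B^{\omega-2})$.

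The letters $C,c$ denote universal constants. We set $L=C\log(m/\varepsilon)$ and $T=CL^2$ with sufficiently large constants, and $\tilde O$ hides powers of $L$. We use three standard facts.

**(F1)** A real log-concave random variable $\zeta$ has sub-exponential norm at most $C\,\mathbf E|\zeta|$ (Borell, 1974). By Bernstein's inequality, the average of $CL$ independent copies of $|\zeta|$ has relative error at most $1/3$ with probability at least $1-e^{-L}$. If $\zeta\ge0$, then also
$$\Pr(\zeta\le t)\le t/\mathbf E\zeta .$$
Indeed, $\Lambda(t)=-\log\Pr(\zeta>t)$ is convex, $\Lambda(0)=0$, and $\Lambda(\mathbf E\zeta)\le\mathbf E\Lambda(\zeta)=1$.

**(F2)** Suppose a density is $e^{-W}$ times a log-concave function, where $W\in C^2$ and $\nabla^2W\succ0$. Then $\operatorname{Var}\psi\le\mathbf E[\nabla\psi^\top(\nabla^2W)^{-1}\nabla\psi]$ for locally Lipschitz $\psi$ (Brascamp & Lieb, 1976).

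**(F3)** A log-concave distribution $\nu$ on $\mathbb R^n$ has Poincaré constant at most $C\log(2n)\|\operatorname{Cov}\nu\|_{\rm op}$ (Klartag, 2023).

We call $K$ *centered* if $A^\top A=I$ and $1/2\le\mathbf E_{\pi_K}s_i\le2$ for all $i$. In that case, for a number $M=Cm\ge d$,
$$\|a_i\|\le1,\qquad \pi_K(s_i\le t)\le2t,\qquad \mathbf E_{\pi_K}\|x\|^2\le M,\qquad \sup_K\|x\|\le2m^{3/2}.\tag{1}$$
These follow from (F1), the identity $\|x\|^2=\sum_i(1-s_i)^2$, and the classical centroid bound $\sup_Ks_i\le(d+1)\mathbf E_{\pi_K}s_i$.

## 3 VOLUME FROM PROXIMAL STEPS

### 3.1 Proximal sampler revisited

Let $X\sim\pi_K$ and $\xi\sim\mathcal N(0,I)$ be independent. A proximal step of size $\eta$ forms $y=X+\sqrt\eta\,\xi$ and then samples from
$$\pi_{\eta,y}(x)\propto\exp\big(-\|x-y\|^2/2\eta\big)\mathbf 1_K(x),$$
which is the conditional law of $X$ given $y$. We use **the same** $X$ and $\xi$ for every step size. With $\eta=e^t$, define
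$$\Psi(t)=\log\int_Ke^{-\|x-y\|^2/2\eta}\,dx,\qquad g_t(x)=\frac{\langle x-y,\,x-X\rangle}{2\eta}.$$
Differentiating, and remembering that $y$ depends on $t$, gives
$$\Psi'(t)=\mathbf E_{\pi_{\eta,y}}g_t,\qquad \Psi(\infty)=\log\operatorname{vol}K-\tfrac12\|\xi\|^2.\tag{2}$$
For small $\eta$, $\Psi(t)$ is close to $\frac d2\log(2\pi\eta)$. So it suffices to integrate $\Psi'$.

**Lemma 3.1.** *Let $K$ be centered and let $D(t)=M/\max(1,e^t)$. With expectations over $(X,\xi)$,*
$$\mathbf E\operatorname{Var}_{\pi_{\eta,y}}g_t\le3D,\qquad \mathbf E|\Psi'|\le D+\sqrt D,\qquad \mathbf E|\Psi''|\le5(D+\sqrt D).$$

*Proof.* See Appendix A.2. □

### 3.2 An inner loop for any step size

Let $\Omega\subset\mathbb R^n$ be open and convex, with a boundary made of finitely many pieces of hyperplanes and quadrics. Let $U$ be a convex polynomial of degree at most two whose gradient is bounded on $\Omega$. Suppose that $\nu\propto e^{-U}\mathbf 1_\Omega$ is a probability density with $\int_{\partial\Omega}\nu\,dS<\infty$.

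Given $\Sigma\succ0$, the *billiard kernel* $P$ moves a point $q$ as follows. Draw $v\sim\mathcal N(0,\Sigma)$ and follow $\dot q=v$, $\dot v=-\Sigma\nabla U(q)$ for an independent $\mathrm{Exp}(1)$ time. At a boundary point with outer unit normal $\mathbf n$, reflect:
$$v\leftarrow v-2\,\frac{\mathbf n^\top v}{\mathbf n^\top\Sigma\mathbf n}\,\Sigma\mathbf n .$$
Return the final position.

**Lemma 3.2.** *The flow is defined almost everywhere and preserves $\nu\otimes\mathcal N(0,\Sigma)$. Under this law, for $\psi\ge0$ and with $v$ the incoming velocity,*
$$\mathbf E\sum_{\text{collisions in }[0,t]}\psi(q,v)=t\int_{\partial\Omega}\mathbf E_v\big[\psi(q,v)(\mathbf n^\top v)_+\big]\,\nu(q)\,dS.\tag{3}$$
*If $\operatorname{Cov}\nu\preceq\Sigma$, then every mean-zero $g\in L^2(\nu)$ satisfies $\|Pg\|\le(1-c/\log 2n)\|g\|$.*

*Proof.* See Appendix A.3. □

By (F2), the lemma applies to $\pi_{\eta,y}$ with $\Sigma=\eta I$. We denote this kernel by $P_{\eta,y}$.

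### 3.3 Adaptive centering

We next find a uniform point and an approximate centroid. The centroid may be far from the origin, so the scale of each constraint has to be learned along the way.

Set $S=m^{\omega-2}$. Let $\varphi$ be the even, piecewise quadratic $C^1$ function with $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(u)=\frac1{2^kS}\quad\text{when }2^kS\le S+|u|<2^{k+1}S,\quad k=0,1,\dots$$
Put $\kappa(u)=\min(u^2/S,|u|)$ and
$$F(x)=\sum_i\varphi(a_i^\top x),\qquad \mu_\beta\propto e^{-\beta F}\mathbf 1_K .$$
The measure $\mu_\beta$ is the $x$-marginal of
$$\nu_\beta(x,z)\propto e^{-\sum_iz_i}\quad\text{on }\{x\in K,\ z_i>\beta\varphi(a_i^\top x)\text{ for all }i\}.$$
For the billiard kernel of $\nu_\beta$, collision times are roots of quadratic equations.

Let $N=CL$. We lower $\beta$ from $\beta_0=1000Nm^2$ to $\beta_*=1/(1000mL)$ in *epochs*. An epoch starting at $\beta$ lowers $\log\beta$ by
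$$\big(L\sqrt{1+m\min(\beta,1/S)}\big)^{-1},$$
except that the last epoch stops at $\beta_*$. Each epoch is divided into the fewest equal *phases* that lower $\log\beta$ by at most
$$c\,\big(L^2\sqrt{1+m\min(\beta,1)}\big)^{-1}.$$

> **Algorithm 1: Adaptive centering**
>
> 1. Draw two groups of $N$ independent points from $\mathcal N(0,(S/\beta_0)(A^\top A)^{-1})$.
> 2. For each epoch, and for each of the two groups in turn:
>    - Let $b$ be the current value of $\beta$ for the **other** group. Set $\hat R_i$ to $S/\sqrt{\max(b,1)}$ plus the average of $|a_i^\top x|$ over the other group.
>    - Compute $H=\sum_ia_ia_i^\top/(S+\hat R_i)$ and $AH^{-1}A^\top$.
>    - For each phase, with new value $\beta$, update each point $x$ of the group independently. Draw $z_i=\beta\varphi(a_i^\top x)+\mathrm{Exp}(1)$, apply the billiard kernel of $\nu_\beta$ $T$ times, and discard $z$. The kernel uses
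>    $$\Sigma=CL^2\operatorname{diag}\big(\beta^{-1}H^{-1},\zeta_1^2,\dots,\zeta_m^2\big),\qquad \zeta_i^2=S+\beta\kappa(\hat R_i).$$
> 3. Return the mean $\bar x$ of the first group and one point $X$ of the second.

**Proposition 3.3.** *Under Assumption 2.1, run Algorithm 1 with a suitable budget of $\tilde O(m^{(3+\omega)/2})$ operations. Its output can be coupled to agree, with probability at least $0.95$, with a pair $(\bar x,X)$ such that $X\sim\pi_K$ is independent of $\bar x$ and*
$$1/2\le\mathbf E_{\pi_K}s_i/s_i(\bar x)\le2\quad\text{for all }i.$$

*Proof.* See Appendix A.4. □

### 3.4 The volume estimator

> **Algorithm 2: Volume from one uniform point**
>
> 1. Run Algorithm 1. Move $\bar x$ to the origin, rescale the rows so that $s_i(0)=1$, and change variables so that $A^\top A=I$.
> 2. Set $\delta=c\varepsilon$ and $t_0=2\log(\delta/m)$. Define $\Delta_j=\delta^2/(L\,D(t_j))$ and $t_{j+1}=t_j+\Delta_j$. Stop at the first $J$ with $e^{t_J}\ge M/\delta^2$.
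> 3. Draw $\xi\sim\mathcal N(0,I)$. Set $\eta_j=e^{t_j}$ and $y_j=X+\sqrt{\eta_j}\,\xi$.
> 4. Independently for each $j<J$, obtain $x_j$ by applying $P_{\eta_j,y_j}$ $T$ times, starting from $X$.
> 5. Set $\log\hat V=\frac d2\log(2\pi\eta_0)+\frac12\|\xi\|^2+\sum_{j<J}\Delta_j\,g_{t_j}(x_j)$.
> 6. Return $\hat V$, corrected by the Jacobian of Step 1.

## 4 CONVERGENCE ANALYSIS

**Theorem 4.1** (Volume in subcubic time). *Suppose Assumption 2.1 holds, and let $0<\varepsilon<1/2$. Algorithm 2 can be implemented in*
$$\tilde O\big(m^{(3+\omega)/2}\,\varepsilon^{-2}\big)$$
*operations so that, with probability at least $3/4$, its output lies within a factor $1\pm\varepsilon$ of $\operatorname{vol}K$.*

The median of $O(\log(1/p))$ independent runs fails with probability at most $p$.

*Proof.* By Proposition 3.3, at a loss of $0.05$ in probability, we may assume that $K$ is centered and $X\sim\pi_K$. Here we treat Step 4 as exact. Section 5 implements it within the stated cost, at a further loss of $0.05$.

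Write $D_j=D(t_j)$. For $j<J$ we have $D_j\ge\delta^2$. Also $\sum_j\Delta_j\le L$. By (2), $\log\hat V-\log\operatorname{vol}K$ is the sum of
$$\begin{aligned}
e_1&=\tfrac d2\log(2\pi\eta_0)-\Psi(t_0), & e_2&=\Psi(t_J)-\Psi(\infty),\\
e_3&=\sum_j\Delta_j\Psi'(t_j)-\int_{t_0}^{t_J}\Psi', & e_4&=\sum_j\Delta_j\big(g_{t_j}(x_j)-\Psi'(t_j)\big).
\end{aligned}$$

*The two ends.* The number $e^{-e_1}$ is the mass that $\mathcal N(y_0,\eta_0I)$ gives to $K$. With $\xi'$ a fresh standard Gaussian, (1) and a union bound give
$$\mathbf E(1-e^{-e_1})=\Pr\big(X+\sqrt{2\eta_0}\,\xi'\notin K\big)\le2m\sqrt{\eta_0}=2\delta .$$
Lemma 3.1 gives $\mathbf E|e_2|\le\int_{t_J}^\infty(D+\sqrt D)\,dt\le3\delta$.

*Quadrature.* Since $D$ is nonincreasing,
$$\mathbf E|e_3|\le5\sum_j\Delta_j^2\big(D_j+\sqrt{D_j}\big)\le5\sum_j\Delta_j\frac{\delta^2+\delta}{L}\le10\delta .$$

*The chains.* Given $(X,\xi)$, each chain starts from a point mass. We do not claim that it mixes in total variation. We only need its moments of degree at most four.

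Fix $j$ and a monomial $p$ of degree at most four. Given $y_j$ alone, $X$ has exactly the stationary law $\pi_{\eta_j,y_j}$. Lemma 3.2 therefore yields
$$\mathbf E\Big(P_{\eta_j,y_j}^Tp(X)-\mathbf E_{\pi_{\eta_j,y_j}}p\Big)^2\le e^{-cT/L}\sup_Kp^2.\tag{4}$$
The functions $g_{t_j}$ and $g_{t_j}^2$ are combinations of $O(d^4)$ such monomials. Their coefficients, and $\sup_K|g_{t_j}|$, are functions of $(X,\xi)$ with $L^4$ norms at most $(m/\varepsilon)^{O(1)}$, by (1).

Now apply Hölder's inequality and (4). By the choice of $T$, the conditional mean and variance of $g_{t_j}(x_j)$ given $(X,\xi)$ differ in $L^1$ by at most $\delta^2/L$ from $\Psi'(t_j)$ and $\operatorname{Var}_{\pi_{\eta_j,y_j}}g_{t_j}$, respectively.

The points $x_j$ are independent given $(X,\xi)$. Hence $\mathbf E\big|\mathbf E[e_4\mid X,\xi]\big|\le\delta^2$ and
$$\mathbf E\operatorname{Var}(e_4\mid X,\xi)\le\sum_j4\Delta_j^2D_j\le4\delta^2 .$$
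So $\mathbf E|e_4|\le3\delta$.

By Markov's inequality, $\sum_k|e_k|\le C\delta$ with probability at least $0.9$. Choose the constant in $\delta=c\varepsilon$ so that $C\delta\le\varepsilon/2$. The total failure probability is at most $0.2$. □

## 5 RUNNING COST

Assume that $K$ is centered and $X\sim\pi_K$. Store the projection $G=AA^\top$, at cost $O(m^\omega)$. Represent a chain by $u=Ax$ and $w=Av$. Since $A$ is an isometry, $g_t(x)$ can be computed from $u$, $AX$ and $A\xi$ in $O(m)$ operations.

**Lemma 5.1.** *Let $\sigma\ge1$, and take $B\le m$ chains of Step 4 with $\eta_j\le\sigma^2$. One application of their kernels can be simulated exactly outside an event of probability $(m\sigma L)^{O(1)}e^{-L}$. The expected cost incurred outside that event is $\tilde O(\sigma m^2B^{(\omega-1)/2})$.*

*Proof.* Fresh velocities have the form $w=\sqrt\eta\,G\xi'$ with $\xi'\sim\mathcal N(0,I_m)$. One matrix product generates them for all chains.

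Each duration is at most $L$ except with probability $e^{-L}$. Put $h=B^{(\omega-3)/2}$ and cover $[0,L]$ by windows of length $h/\sigma$. The chains pass through the windows together, and each stops when its duration has elapsed.

*Only nearby constraints are hit.* At the start of a window, each chain forms its own set
$$\mathcal I=\{i:s_i(x)\le Lh\}.$$
Given $y_j$, the true trajectory is stationary. So at each time, $w_i$ is a centered Gaussian of variance at most $\sigma^2$. By Jensen's inequality,
$$\mathbf E\exp\Big[\tfrac14\Big(\tfrac1h\int_{\rm window}|w_i|\,dt\Big)^2\Big]\le\sqrt2 .$$
Thus $\int_{\rm window}|w_i|\,dt\le Lh$ except with probability $\sqrt2e^{-L^2/4}$. Discard the union of these events over all constraints, windows and chains. Then no facet outside $\mathcal I$ is hit during the window, and every $i\in\mathcal I$ has $s_i\le2Lh$ throughout it.

*Local simulation.* Between collisions, $\ddot u=-(u-Ay_j)$, which is solved coordinate by coordinate. A collision with facet $i$ adds $\alpha Ge_i$ to $w$, where $\alpha=-2w_i/G_{ii}$. The coordinates in $\mathcal I$ therefore evolve on their own. Finding and processing one collision costs $O(|\mathcal I|)$.

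Let $n_c$ be the number of collisions in the window. Put $r=2Lh$ and $\psi=\sum_i(2-s_i/r)_+$. At every collision, $|\mathcal I|\le\psi(x)$. Apply (3) and average over $y_j$, which turns $\pi_{\eta_j,y_j}$ into $\pi_K$. On facet $i$ we have $\langle x,\mathbf n\rangle=1/\|a_i\|\ge1$. So outside the discarded event, the expectation of $|\mathcal I|\,n_c$ is at most
$$\frac h{\operatorname{vol}K}\int_{\partial K}\psi\,\langle x,\mathbf n\rangle\,dS=h\,\mathbf E_{\pi_K}\big[d\psi+\langle x,\nabla\psi\rangle\big]\le h\,(8rdm+4m).$$
The last step uses $\pi_K(s_i\le2r)\le4r$ and $\langle x,\nabla\psi\rangle\le r^{-1}\sum_i\mathbf 1\{s_i\le2r\}$. The expected local cost is therefore $O(m+Lh^2m^2)$ per chain and window.

*Global update.* The equation of motion is linear. A collision occurring a time $\tau$ before the chain's window ends contributes $\alpha\sin(\tau)Ge_i$ to the final $u$ and $\alpha\cos(\tau)Ge_i$ to the final $w$. Collect these coefficients in two $m\times B$ matrices, multiply by $G$, and add the collision-free motion. This costs $O(m^2B^{\omega-2})$.

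Since $Bh^2=B^{\omega-2}$, one window costs $O(Lm^2B^{\omega-2})$ in expectation. There are $O(L\sigma/h)$ windows, which gives the claim. □

We now finish the proof of Theorem 4.1. Put the chains with $\eta_j\le1$ in a class with $\sigma=1$. For $\sigma=2,4,\dots$, put those with $\sigma^2/4<\eta_j\le\sigma^2$ in class $\sigma$. There are $O(L)$ nonempty classes, and class $\sigma$ contains $n_\sigma=\tilde O(m\sigma^{-2}\varepsilon^{-2})$ chains.

Split each class into $\lceil n_\sigma/m\rceil$ batches of size at most $m$. By Lemma 5.1, its cost is
$$\tilde O\big(\sigma m^2n_\sigma^{(\omega-1)/2}+\sigma n_\sigma m^{(1+\omega)/2}\big)
=\tilde O\Big(m^{(3+\omega)/2}\big(\sigma^{2-\omega}\varepsilon^{1-\omega}+\sigma^{-1}\varepsilon^{-2}\big)\Big).$$
Both terms are within the bound of the theorem. By the choice of $L$, the discarded events have total probability at most $0.01$. Aborting at $100$ times the expected-cost bound loses at most another $0.01$. □

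## 6 CONCLUSIONS

We have shown that the volume of a polytope with $m$ facets can be estimated in $\tilde O(m^{(3+\omega)/2}\varepsilon^{-2})$ operations (Theorem 4.1). With schoolbook matrix multiplication and $m=O(d)$, this equals the cost of Gaussian elimination, up to logarithms and $\varepsilon^{-2}$. Two geometric quantities govern the steps: the mean slack of a constraint sets its scale, and its current slack decides how finely it is followed.

Several questions remain. Our bound counts real operations, and we have not analyzed finite precision. For $m\gg d^2$, earlier bounds are better, and a linear dependence on $m$ would be desirable. Finally, the volume of a simplex is a determinant, so the natural target for $m=O(d)$ is $\tilde O(d^\omega)$.

## A Appendix

### A.1 Related work

In the membership oracle model, Cousins & Vempala (2018) estimate the volume of a well-rounded body with $\tilde O(d^3/\varepsilon^2)$ queries. Jia et al. (2026) round a general body with $\tilde O(d^{3.5})$ queries. For polytopes, Mangoubi & Vishnoi (2019) save work by checking distant constraints rarely, and Jia et al. use fast matrix multiplication. Both ideas precede Section 5. Lee & Vempala (2018) and Gatmiry et al. (2024) use barrier geometry. Recent sampling results reach $\tilde O(d^2)$ Dikin steps (Chen & Kook, 2026) and $\tilde O(m)$ iterations (Gu et al., 2026). Even a volume algorithm with only $m$ iterations would cost $m^{1+\omega}$ for $m=O(d)$ if each iteration solved a dense linear system. Kook et al. (2024) analyze the proximal sampler on convex bodies.

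Harmonic billiards for truncated Gaussians are due to Pakman & Paninski (2014). Chevallier et al. (2022) and Chalkis et al. (2023) use billiards in practical volume computation, the latter with a stored Gram matrix. Lemma 3.2 adapts the hypocoercivity results of Lu & Wang (2022) and Eberle & Lörler (2024) to domains with corners. Its test function is in the spirit of Dolbeault et al. (2015).

Identity (2) is a form of thermodynamic integration with a harmonic tether (Frenkel & Ladd, 1984). It is related to the I-MMSE formula of Guo et al. (2005). Starting a chain from the point that generated the observation appears in Grosse et al. (2015). Tuning one group of chains from another follows ensemble samplers (Goodman & Weare, 2010). The sets $\mathcal I$ are neighbor lists (Verlet, 1967), and the balance giving the exponent $(3+\omega)/2$ is familiar from Matoušek (1991).

### A.2 Proof of Lemma 3.1

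Given $(X,\xi)$, draw $x\sim\pi_{\eta,y}$. Then $(x,y)$ and $(X,y)$ have the same law. In particular,
$$\mathbf E\|x-y\|^2=\eta d,\qquad \mathbf E\langle x-y,x\rangle^2\le\eta M,\qquad \mathbf E\|x-X\|^2\le4\min(M,\eta d)\le4\eta D .$$
All variances below are conditional on $(X,\xi)$.

Suppose $\eta\ge1$. Write $2\eta g_t=\langle x-y,x\rangle-\langle x,X\rangle+\langle y,X\rangle$. By (F2), $\operatorname{Var}\langle x,X\rangle\le\eta\|X\|^2$. Hence
$$\mathbf E\operatorname{Var}g_t\le\frac{2\eta M+2\eta M}{4\eta^2}=D .$$
Also $2\eta g_t=\langle x-y,x\rangle-\langle X-y,X\rangle-\langle x-X,X\rangle$, so
$$\mathbf E|g_t|\le\frac{2\sqrt{\eta M}+2M}{2\eta}=\sqrt D+D .$$

Suppose $\eta<1$. We have $2\eta\nabla g_t=2(x-y)+(y-X)$, so (F2) gives $\mathbf E\operatorname{Var}g_t\le9d/4\le3D$. The Cauchy–Schwarz inequality gives $\mathbf E|g_t|\le d\le D$.

Finally, $\Psi''=\operatorname{Var}g_t+\mathbf E_{\pi_{\eta,y}}\partial_tg_t$, where
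$$\partial_tg_t=-\frac{g_t}2-\frac{\|x-X\|^2}{4\eta}.$$
The bounds above give the last claim. □

### A.3 Proof of Lemma 3.2

A linear change of variables reduces the lemma to $\Sigma=I$. Let $\gamma$ be the standard Gaussian density.

*The flow.* The argument is classical (Cornfeld et al., 1982, Chapter 6). Motion between collisions preserves $\nu\otimes\gamma$. In the coordinates given by the next boundary state and the time to reach it, this measure is $(\mathbf n^\top v)_+\nu(q)\gamma(v)\,dS\,dv\,dt$. Reflection carries the incoming flux measure to the outgoing one. So the flow is injective and measure preserving for as long as it is defined, and (3) holds with "$\le$".

Tangential and non-smooth boundary states have zero flux. Collisions almost surely do not accumulate, since the right side of (3) is finite for $\psi=1$. The flow is therefore defined almost everywhere for all times, and (3) is an equality.

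*A variational bound.* Let $\mathcal A$ be the skew-adjoint generator of the flow on $L^2(\nu\otimes\gamma)$. For functions $g,g'$ of position alone,
$$\langle g',Pg\rangle=\langle g',(1-\mathcal A)^{-1}g\rangle .$$
Reversing velocities fixes $g$ and $g'$ and conjugates $\mathcal A$ to $-\mathcal A$. Averaging the two resulting expressions gives $\langle g',Pg\rangle=\langle g',(1-\mathcal A^2)^{-1}g\rangle$. Thus $P$ is self-adjoint and positive semidefinite, and
$$\langle g,(1-P)g\rangle=\|\mathcal A(1-\mathcal A^2)^{-1/2}g\|^2 .$$
For every $f$ in the domain of $\mathcal A$, the Cauchy–Schwarz inequality yields
$$\langle g,\mathcal Af\rangle^2\le\langle g,(1-P)g\rangle\,\big(\|f\|^2+\|\mathcal Af\|^2\big).\tag{5}$$

*A vector field.* By density, assume that $g$ is smooth, bounded and of mean zero. Exhaust $\Omega$ by smooth bounded convex domains $\Omega_k$. On $\Omega_k$, solve the Neumann problem
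$$\Delta\phi_k-\langle\nabla U,\nabla\phi_k\rangle=g-\mathbf E_\nu[g\mid\Omega_k].$$
Since $U$ and $\Omega_k$ are convex, the Bochner–Reilly identity gives $\int_{\Omega_k}\|\nabla^2\phi_k\|_F^2\,d\nu\le\|g\|^2$. The conditional covariances converge to $\operatorname{Cov}\nu\preceq I$. For large $k$, (F3) therefore gives $\int_{\Omega_k}\|\nabla\phi_k\|^2d\nu\le C\log(2n)\|g\|^2$.

A weak limit of the fields $\nabla\phi_k$ is a field $V\in H^1(\nu)$ with symmetric Jacobian and
$$\mathbf E\|DV\|_F^2\le\|g\|^2,\qquad \mathbf E\|V\|^2\le C\log(2n)\|g\|^2 .$$
It satisfies $\int\langle V,\nabla\chi\rangle\,d\nu=-\int g\chi\,d\nu$ for all $\chi\in C_c^\infty(\mathbb R^n)$. Hence $\operatorname{div}V-\langle\nabla U,V\rangle=g$, and the trace of $\mathbf n^\top V$ on $\partial\Omega$ vanishes.

*The test function.* Let $f(q,v)=v^\top V(q)$. We claim that $f$ lies in the domain of $\mathcal A$ and that
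$$\mathcal Af=v^\top DV\,v-\langle\nabla U,V\rangle=g+\big(v^\top DV\,v-\operatorname{tr}DV\big).$$
Cutting off and then smoothing $V$ gives fields $V_k\in C_c^\infty(\mathbb R^n)$ with $V_k\to V$ in $H^1(\nu)$. By the trace theorem on bounded Lipschitz domains, they can be chosen so that $\int_{\partial\Omega}|\mathbf n^\top V_k|\,\nu\,dS\to0$.

Between collisions, $v^\top V_k$ has derivative $v^\top DV_kv-\langle\nabla U,V_k\rangle$. At a collision it jumps by $-2(\mathbf n^\top v)(\mathbf n^\top V_k)$. By (3), the expected total size of these jumps on $[0,t]$ tends to zero. Passing to the limit in the integrated identity proves the claim.

It follows that $\langle g,\mathcal Af\rangle=\|g\|^2$ and $\|\mathcal Af\|^2=\|g\|^2+2\mathbf E\|DV\|_F^2\le3\|g\|^2$. Now (5) gives
$$\langle g,(1-P)g\rangle\ge\frac{\|g\|^2}{3+C\log2n}.$$
Positivity of $P$ completes the proof. □

### A.4 Proof of Proposition 3.3

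Write $u_i=a_i^\top x$. Assumption 2.1 gives $\sum_i|u_i|\le3m$ on $K$. On the range $|u|\le3m$, the function $\varphi$ has $O(L)$ pieces and
$$\varphi''\ge\frac1{S+|u|},\qquad |\varphi'|\le\min\Big(\frac{|u|}S,2L\Big),\qquad \kappa\le2\varphi,\qquad (S+|u|)\varphi'^2\le8L^2\kappa.\tag{6}$$
Expectations in Steps 1–4 are under $\mu_\beta$ or $\nu_\beta$.

**Step 1: energy and variance.** Assign each facet to one row that defines it. Let $p_i=\|a_i\|^{-1}\int_{\text{facet }i}\mu_\beta\,dS$, with $p_i=0$ for unassigned rows. This is at most the density of $s_i$ at zero, so (F1) gives $p_i\,\mathbf Es_i\le1$.

Apply the divergence theorem to the field $x\,\mu_\beta(x)$. Since $\langle x,\nabla F\rangle\ge F$,
$$\sum_ip_i+\beta\,\mathbf EF\le d.\tag{7}$$
Next apply (F2) with $\nabla^2W=\beta\sum_ia_ia_i^\top/(S+|u_i|)$. For positive diagonal $Q$ we have $A(A^\top QA)^{-1}A^\top\preceq Q^{-1}$. Thus, for Lipschitz functions $\psi_i$,
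$$\operatorname{Var}\sum_i\psi_i(u_i)\le\beta^{-1}\sum_i\mathbf E\big[(S+|u_i|)\psi_i'(u_i)^2\big].\tag{8}$$
By (6) and (7), $\beta\sum_i\mathbf E\kappa(u_i)\le\min(2d,3m\beta)$. Therefore
$$\operatorname{Var}(\beta F)\le CL^2m\min(\beta,1).\tag{9}$$

**Step 2: the scales are stable during an epoch.** Put
$$r_i=\mathbf E|u_i|,\qquad R_i=r_i+S/\sqrt{\max(\beta,1)} .$$
We have $dr_i/d\log\beta=-\operatorname{Cov}(|u_i|,\beta F)$. By (F1) and (8),
$$\operatorname{Var}|u_i|\le\min\big(Cr_i^2,\ (S+r_i)/\beta\big).$$
Moreover, $(S+r_i)/\max(\beta,1)\le R_i^2/S$. Combining these bounds with (9) gives
$$\Big|\frac{d\log R_i}{d\log\beta}\Big|\le CL\sqrt{1+m\min(\beta,1/S)} .$$
So $R_i$ changes by at most a constant factor during an epoch.

Suppose the other group consists of independent exact samples at either end of the epoch. By (F1), except with probability $me^{-L}$,
$$cR_i(\beta)\le\hat R_i\le CR_i(\beta)\quad\text{for all $i$ and all $\beta$ in the epoch.}\tag{10}$$
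In Steps 3 and 4, fix numbers $\hat R_i$ satisfying (10).

**Step 3: $\operatorname{Cov}\nu_\beta\preceq\Sigma$.** By (F2) and (F1),
$$\operatorname{Cov}x\preceq\beta^{-1}\,\mathbf E\Big[\max_i\frac{S+|u_i|}{S+\hat R_i}\Big]H^{-1}\preceq CL\,\beta^{-1}H^{-1}.$$
The gaps $E_i=z_i-\beta\varphi(u_i)$ are independent $\mathrm{Exp}(1)$ variables, independent of $x$. Also $\mathbf E\kappa(u_i)\le C\kappa(r_i)$ by (F1). So (6) and (8) give
$$\operatorname{Cov}z\preceq\operatorname{diag}\big(1+CL^2\beta\kappa(r_i)\big)\preceq CL^2\operatorname{diag}(\zeta_i^2).$$
The joint covariance is at most twice its block diagonal part. This proves the claim, so Lemma 3.2 applies.

**Step 4: collision rates.** We have $a_i^\top H^{-1}a_i\le S+\hat R_i\le C(S+r_i)$ and $r_i\le1+\mathbf Es_i$. By (3) and (7), the stationary rate of collisions with the facets of $K$ is at most
$$\frac{CL}{\sqrt\beta}\sum_ip_i\sqrt{S+r_i}\le\frac{CL}{\sqrt\beta}\sum_ip_i\big(\sqrt S+\mathbf Es_i\big)\le CLm\sqrt{S/\beta}.$$

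The gap $E_i$ has density one at zero, and its velocity is $\dot z_i-\beta\varphi'(u_i)\dot u_i$. The rate of collisions with the wall $E_i=0$ is therefore at most
$$CL\big(\zeta_i^2+\beta(S+r_i)\,\mathbf E\varphi'(u_i)^2\big)^{1/2}\le CL^2\zeta_i .$$
Here $(S+r_i)\mathbf E\varphi'(u_i)^2\le CL^2\kappa(r_i)$. This follows from (6), using $|\varphi'|\le|u|/S$ when $r_i\le S$ and $|\varphi'|\le2L$ otherwise.

By (10), $\zeta_i^2\le C(S+\beta\kappa(r_i))$. Jensen's inequality and (7) give $\beta\sum_i\kappa(r_i)\le2d$. Hence $\sum_i\zeta_i\le Cm\sqrt S$. In stationarity, the expected number of collisions in one application of the kernel is thus
$$\tilde O\big(m\sqrt{S/\min(\beta,1)}\big).\tag{11}$$

**Step 5: one phase.** Suppose the phase goes from $(1+\alpha)\beta$ to $\beta$, and let $\rho=d\mu_{(1+\alpha)\beta}/d\mu_\beta$. Write $\ell(b)=\log\int_Ke^{-bF}$, so that $\ell''(b)=\operatorname{Var}_{\mu_b}F$. The phase length ensures $L\alpha\le1$. Convexity of $\ell$, Taylor's theorem and (9) give
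$$\begin{aligned}
\log\mathbf E_{\mu_\beta}\rho^L&=\ell\big((1+L\alpha)\beta\big)+(L-1)\ell(\beta)-L\,\ell\big((1+\alpha)\beta\big)\\
&\le\tfrac12(L\alpha\beta)^2\sup_{[\beta,2\beta]}\ell''\le1 .
\end{aligned}$$
Consequently, $\mu_{(1+\alpha)\beta}(\rho>e)\le e^{2-L}$. Outside this event, the lifted starting law is dominated by $e\,\nu_\beta$, and the kernel preserves this domination.

There are two consequences. The expected cost outside this event is at most $e$ times the stationary cost. By Lemma 3.2, the law after $T$ applications is within total variation distance $Ce^{-L}$ of $\nu_\beta$.

**Step 6: correctness.** The initial Gaussian and $\mu_{\beta_0}$ have the same conditional law on $\{\max_i|u_i|<1\}$. Each gives the complement of this set mass at most $2Sd/\beta_0$, by Markov's inequality and (7). The $2N$ initial points can therefore be coupled with exact samples except with probability $0.008$.

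Suppose the two groups are independent exact samples. Condition on the group that supplies the $\hat R_i$. The moving group still consists of independent exact samples. On the event (10), Step 5 couples it, phase by phase, with independent exact samples whose law does not depend on the conditioning. The groups are then independent again. The matrices are discarded, and the argument repeats with the roles exchanged. The total coupling error is $(mL)^{O(1)}e^{-L}\le0.01$.

At the end, $0\le\beta_*F\le6Lm\beta_*=0.006$. So $d\mu_{\beta_*}/d\pi_K$ lies between $e^{-0.006}$ and $e^{0.006}$. By (F1), the mean of the first group has the required slacks except with probability $me^{-L}$. A point of the second group can be coupled with an independent uniform point except with probability $0.01$.

**Step 7: cost.** There are $\tilde O(\sqrt{m/S})$ epochs. Each needs $O(m^\omega)$ operations to compute its matrices.

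Keep $Ax$ and $A\dot x$ in place of $x$ and $\dot x$. A fresh velocity costs $O(m^2)$. A collision of either type changes $A\dot x$ by a multiple of one column of $AH^{-1}A^\top$, and changes at most one coordinate of $\dot z$. The next collision is found by solving $O(mL)$ equations of degree at most two. So each collision costs $\tilde O(m)$.

Each halving of $\beta$ takes $\tilde O(\sqrt{m\min(\beta,1)})$ phases, since $\beta\ge\beta_*$. By (11), the expected total number of collisions is $\tilde O(m\sqrt{mS})$. Outside the exceptional events, the expected cost is therefore
$$\tilde O\big(m^\omega\sqrt{m/S}+m^2\sqrt{mS}\big)=\tilde O\big(m^{(3+\omega)/2}\big).$$
A budget of $100$ times this bound adds at most $0.01$ to the failure probability. The total is below $0.05$. □

### A.5 Meeting Assumption 2.1

Let $\Phi=-\sum_i\log s_i$. Suppose its Newton decrement at the origin is at most $1/4$, and normalize so that $s_i(0)=1$. For $x\in K$,
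$$\sum_is_i(x)-m=-\langle\nabla\Phi(0),x\rangle\le\tfrac14\|Ax\|\le\tfrac14\Big(\sum_is_i(x)+m\Big).$$
Hence $\sum_is_i(x)\le5m/3$, and Assumption 2.1 holds.

Finding such a point is standard. Suppose we are given an interior point $x_0$ with $s_i\le\Gamma s_i(x_0)$ on $K$ for all $i$. Short-step path following reaches decrement $1/4$ in $O(\sqrt m\log(m\Gamma))$ steps (Nesterov, 2004, Section 4.2).

Following Karmarkar (1984) and Vaidya (1989), precondition each Newton system by a stored inverse. Update a constraint in that inverse only when its slack has changed by a factor of two. Each step changes the vector of log-slacks by $O(\sqrt m)$ in $\ell_1$ norm, so there are $O(\sqrt m)$ updates per step on average. A batch of $k$ updates costs $O(m^2k^{\omega-2})$, which is concave in $k$. The total cost is $O(m^{(3+\omega)/2}\log(m\Gamma))$.
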